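\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathscr{X}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}

\title{RPSTM: A Short Proof of the Risk Bound, with the Correct Projected Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random Projection based Support Tensor Machine (RPSTM) classifies a $d$-mode tensor after compressing each mode with a Gaussian matrix. The main theorem of Li, Karim and Maiti (2021) bounds its excess risk by the sum of a sample error, an approximation error and a projection error of order $\epsilon^{d}$. We give a short proof of this inequality. It compares the projected and original problems on the training set only, and then applies one uniform deviation bound and the triangle inequality for the sub-Gaussian norm. The printed theorem needs a correction. The matrices must be normalized, and even then its projected dimensions are too small for every $d\geqslant 2$, as two-point counterexamples show. We prove the same inequality, with the same confidence and for the same losses and kernels, whenever each projected dimension is at least $\epsilon^{-2d}\log(2/\delta_1)$. This condition covers the printed dimension for $d=1$, does not involve the sample size, and is optimal up to a constant factor under the original assumptions. Consistency of RPSTM and of its ensemble follows for every $d$ with the printed dimensions unchanged.
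\end{abstract}

\section{Introduction}
\label{sec:intro}
Images and spatio-temporal measurements are naturally stored as tensors, and a classifier for such data should respect their multi-way structure. A Support Tensor Machine (STM) does so by building a kernel from the Candecomp / Parafac (CP) factors of the data \citep{he2014}. Long factors make this kernel expensive to evaluate. The Johnson--Lindenstrauss lemma suggests shortening them first, since a Gaussian matrix with $P$ rows changes a given squared distance by a relative amount of order $P^{-1/2}$.

\citet{lkm2021}, cited below as LKM, developed this idea into the RPSTM and into a voting ensemble of RPSTMs, the Tensor Ensemble Classifier (TEC). Their main result is their Theorem 2. It concerns $n$ training tensors with $d$ modes and CP rank $r$, whose $j$-th mode is projected to dimension
\begin{equation}
P_j=\big\lceil 3r^{2/d}\epsilon^{-2}[\log(n/\delta_1)]^{1/d}\big\rceil+1 .
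\label{equ:printed}
\end{equation}
It asserts that, with probability at least $(1-2\delta_1)(1-\delta_2)$, the RPSTM $g_n^\lambda$ satisfies
\begin{equation}
\R(g_n^\lambda)-\R^*\leqslant V(1)+V(2)+V(3).
\label{equ:main}
\end{equation}
The three terms are written out in Section \ref{sec:conv}, and the last is proportional to $\epsilon^d$. Their Theorem 3 deduces consistency.

\textbf{Our contribution}: We simplify the proof and determine the range in which the statement is true.
\begin{enumerate}
\item We prove (\ref{equ:main}), with the stated probability, whenever
\begin{equation}
\min_j P_j\geqslant \epsilon^{-2d}\log(2/\delta_1).
\label{equ:correct}
\end{equation}
The whole argument is in Appendices \ref{app:decomp}--\ref{app:main}. The only fact it uses about the projection is the tail bound for one chi-square variable. For $d=1$, (\ref{equ:printed}) implies (\ref{equ:correct}).

\item For $d\geqslant2$, condition (\ref{equ:correct}) asks for more than (\ref{equ:printed}) when $\epsilon$ is small, so we do not prove the theorem as printed. We show that the printed statement is false for every $d\geqslant 2$, and that (\ref{equ:correct}) is necessary up to a constant factor. The choice (\ref{equ:printed}) makes the \emph{product} of the $P_j$ exceed the right side of (\ref{equ:correct}), whereas it is their \emph{minimum} that must do so.

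\item We prove the consistency theorem of LKM for every $d$, with their dimensions (\ref{equ:printed}) and their conditions on $\lambda_n$ and $\epsilon_n$.
\end{enumerate}

\noindent
\textbf{Outline:} Section \ref{sec:related} compares our argument with earlier ones, and Section \ref{sec:metho} defines the classifiers. Section \ref{sec:statprop} states the risk bounds. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:concl} concludes. Proofs are collected in the appendix.

\section{Related Work}
\label{sec:related}
\citet{calderbank2009} analyze the linear support vector machine on compressed data by carrying the uncompressed solution over to the compressed space. \citet{chen2014} obtain rates for kernel classifiers trained on randomly projected vectors; we rely on the accounts of that work in LKM and in \citet{reeve2021}. \citet{cannings2017} bound the risk of a random projection ensemble by that of one member. \citet{reeve2021} give high probability bounds for ensembles of empirical risk minimizers over classes with logarithmic metric entropy.

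The closest argument, and the only earlier one we know for (\ref{equ:main}), is that of LKM, who build on \citet{chen2014}. It splits the excess risk into eight terms, four of which are sample errors of different functions. It treats the projection by a hypercontractive tail bound for Gaussian polynomials of degree $2d$ and a union bound over pairs of training tensors. Since it compares population risks before and after projection, it also needs control of the kernel at test points. The power $\epsilon^d$ enters in the proof of their Proposition 2, through the inequality $|\prod_j s_j-\prod_j t_j|\leqslant\prod_j|s_j-t_j|$. This inequality is false, since its right side vanishes as soon as $s_j=t_j$ for a single $j$.

We keep one device from LKM, which is to reuse the coefficients of the unprojected solution with the projected kernel. We use the resulting function only to bound the minimum of the \emph{training} objective. Its population risk never appears, so the test points drop out and a single sample error remains. That error is bounded by the standard Rademacher argument \citep{bartlett2002}. Replacing a union bound by a triangle inequality for a norm of random variables is an idea that \citet{kane2014} use for approximate matrix products.

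Two other lines of work are related, although we do not use them. \citet{cortes2010} and \citet{sutherland2015} bound the effect of a kernel perturbation on the solution of a support vector machine, whereas we need only its effect on the optimal value. Guarantees governed by the smallest projected dimension are also known for norm preservation under mode-wise projections; see, e.g., \citet{shestakov2026}.

\section{Methodology}
\label{sec:metho}
\subsection{Notations and Tensor Kernel}
Each tensor comes with a CP representation $\X=\sum_{k=1}^r\bx_k^{(1)}\otimes\cdots\otimes\bx_k^{(d)}$, where $\bx_k^{(j)}\in\mathbb{R}^{I_j}$, and is identified with its array of factors. Given nonzero positive semidefinite kernels $K^{(1)},\dots,K^{(d)}$ for vectors, the tensor kernel is
\begin{equation}
K(\X_1,\X_2)=\sum_{k,l=1}^r\prod_{j=1}^d K^{(j)}\big(\bx_{1,k}^{(j)},\bx_{2,l}^{(j)}\big).
\label{equ:kernel}
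\end{equation}
The same formula applies to projected tensors. On either domain, $\|\cdot\|_K$ is the norm of the reproducing kernel Hilbert space (RKHS) of $K$. We write $u_+=\max(u,0)$.

\subsection{Support Tensor Machine}
The training set $T_n=\{(\X_i,y_i)\}_{i=1}^n$ consists of independent copies of a pair $(\X,y)$ with $y\in\{-1,1\}$. For a loss $L\geqslant0$, put
\[
\R(f)=\E L(y,f(\X)),\qquad \R_{T_n}(f)=\frac1n\sum_{i=1}^nL(y_i,f(\X_i)).
\]
The Bayes risk $\R^*$ is the infimum of $\R(f)$ over measurable $f$. For $\lambda>0$, the STM $f_n^\lambda$ is a minimizer over the RKHS of
\[
J(f)=\R_{T_n}(f)+\lambda\|f\|_K^2 .
\]
By the representer theorem, $f_n^\lambda=\sum_{i=1}^n\alpha_iK(\X_i,\cdot)$ for some real $\alpha_i$.

\subsection{Random Projection}
The projection $\A\circ\X$ replaces every factor $\bx_k^{(j)}$ by $\bA^{(j)}\bx_k^{(j)}$, where $\bA^{(j)}$ is a random $P_j\times I_j$ matrix. Throughout, $P=\min_jP_j$. For a function $g$ of projected tensors, $\R(g)$ and $\R_{T_n^{\bA}}(g)$ denote the risk and the empirical risk of $\X\mapsto g(\A\circ\X)$. The RPSTM $g_n^\lambda$ is a minimizer of
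\[
J_{\bA}(g)=\R_{T_n^{\bA}}(g)+\lambda\|g\|_K^2 .
\]
When a minimizer is not unique, any measurable choice is allowed.

We use one matrix per mode, as the proofs in LKM do. Their algorithm uses a separate matrix $\bA_k^{(j)}$ for each component $k$. This amounts to applying $[\bA_1^{(j)},\dots,\bA_r^{(j)}]$ after placing $\bx_k^{(j)}$ in the $k$-th block of $\mathbb{R}^{rI_j}$. Our results cover that version, with all unprojected quantities computed from the padded factors.

\subsection{Ensemble Classifier}
Train $b$ RPSTMs on $T_n$ with independent projections, and let each vote $1$ or $-1$ according to its sign. Given a threshold $\gamma\in(-1,1)$, the TEC classifier $e_{n,b}$ returns $1$ if the average vote is at least $\gamma$, and $-1$ otherwise.

\section{Statistical Property of RPSTM and TEC}
\label{sec:statprop}
\subsection{Risk of the Ensemble}
Let $\mathcal{E}(h)$ be the misclassification probability of a rule $h$ minus that of the Bayes rule. The argument of \citet{cannings2017}, recalled in Appendix \ref{app:rates}, gives
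\begin{equation}
\E_{\bA}\,\mathcal{E}(e_{n,b})\leqslant\frac{2}{1-|\gamma|}\,\E_{\bA}\,\mathcal{E}(\operatorname{Sign}g_n^\lambda),
\label{equ:ensemble}
\end{equation}
where $\E_{\bA}$ averages over the projections. It therefore suffices to study one RPSTM.

\subsection{Excess Risk of a Single Classifier}
We keep the numbering of the assumptions in LKM and list only those needed for the risk bound.
\begin{enumerate}[leftmargin=4em]
\item[\textbf{AS.1}] For every $W>0$, $L(y,\cdot)$ is $C(W)$-Lipschitz on $[-W,W]$. Also $L(y,0)\leqslant L_0$.
\item[\textbf{AS.3}] $K(\X,\X)\leqslant K_{max}^2$ for all arrays of factors, original or projected.
\item[\textbf{AS.4}] Each $K^{(j)}(\ba,\bb)$ equals $h^{(j)}(\|\ba-\bb\|^2)$ or $h^{(j)}(\langle\ba,\bb\rangle)$, where $h^{(j)}$ is $L_K$-Lipschitz.
\item[\textbf{AS.5}] The projection is independent of the data, and $\bA^{(j)}$ has independent $N(0,1/P_j)$ entries.
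\item[\textbf{AS.7}] The factors of the data satisfy $\|\bx_k^{(j)}\|^2\leqslant B_x$.
\item[\textbf{AS.9}] The minimum $D(\lambda)=\min_f\{\R(f)-\R^*+\lambda\|f\|_K^2\}$ over the RKHS is attained at some $f^\lambda$, and $D(\lambda)\leqslant c_\eta\lambda^\eta$ for some $\eta\in(0,1]$.
\end{enumerate}
We do not need universality of the kernel (AS.2), nor that the projection preserves the Bayes risk (AS.8). The limit conditions AS.6 and AS.10 enter only in Theorem \ref{thm:consistency}. As in LKM, the loss need not be convex.

The bound involves the following parameters:
\[
W=K_{max}\sqrt{L_0/\lambda},\qquad
\tilde\zeta_\lambda=\sup_{y,\,|u|\leqslant W}L(y,u),\qquad
\zeta_\lambda=\sup_{y,\,\X}L(y,f^\lambda(\X)).
\]
Further, $\Psi$ is any number such that, for every training set, $f_n^\lambda$ can be written with $\sum_i|\alpha_i|\leqslant\Psi$. Finally,
\[
C_d=40\,d\,r^2M^{d-1}\max(M,L_KB_x),\qquad M=\max_j\sup|K^{(j)}| .
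\]
Applying AS.3 to arrays with $r$ equal components shows that $M$ is finite. For Gaussian kernels $M=1$.

\begin{remark}[Conventions]
\label{rem:conventions}
LKM print the variance in AS.5 as $1$, but their Johnson--Lindenstrauss lemma requires $1/P_j$. With variance $1$, (\ref{equ:main}) fails whatever the dimensions are (Appendix \ref{app:examples}). Our $\Psi$ is the quantity that their proof uses. Their definition, a supremum over the whole RKHS, is at least as large and so is also covered. Our value of $C_d$ differs from the one in their appendix, but it too depends only on $d$, $r$, $B_x$ and the kernels. The counterexamples apply to every value of $C_d$.
\end{remark}

Two random variables carry the analysis. The first is the increase in the optimal training objective caused by the projection, and the second is a uniform sample error:
\begin{align*}
\Pi&=\big[J_{\bA}(g_n^\lambda)-J(f_n^\lambda)\big]_+ ,\\
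Z&=\sup_{\lambda\|g\|_K^2\leqslant L_0}\big[\R(g)-\R_{T_n^{\bA}}(g)\big]+\R_{T_n}(f^\lambda)-\R(f^\lambda).
\end{align*}

\begin{proposition}
\label{prop:decomp}
For every training set and every projection, $\R(g_n^\lambda)-\R^*\leqslant Z+D(\lambda)+\Pi$.
\end{proposition}
The proof is in Appendix \ref{app:decomp}.

\subsubsection{Cost of the Projection}
Write $\|U\|_\psi=\inf\{s>0:\E e^{U^2/s^2}\leqslant2\}$ for the sub-Gaussian norm of a random variable $U$.

\begin{proposition}
\label{prop:projection}
For every fixed training set, with the norm taken over the projection,
\[
\|\Pi\|_\psi\leqslant C_d\,\Psi\,[C(W)+\lambda\Psi]\,P^{-1/2}.
\]
\end{proposition}
The proof is in Appendix \ref{app:projection}. It bounds $\Pi$ by a weighted sum of the errors in the $n^2$ entries of the kernel matrix. The weights do not depend on the projection, so only their total matters and the number of entries plays no role.

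\subsubsection{Convergence of the Risk}
\label{sec:conv}
The three terms in (\ref{equ:main}) are
\begin{align*}
V(1)&=\frac{12\,C(W)W}{\sqrt n}+9\tilde\zeta_\lambda\sqrt{\frac{\log(2/\delta_2)}{2n}}+2\zeta_\lambda\sqrt{\frac{2\log(2/\delta_2)}{n}},\\
V(2)&=D(\lambda),\\
V(3)&=C_d\,\Psi\,[C(W)+\lambda\Psi]\,\epsilon^d .
\end{align*}

\begin{theorem}[Risk bound]
\label{thm:main}
Let $\delta_1\in(0,\frac12)$ and $\delta_2\in(0,1)$. Under the assumptions above, for all $n$, $\lambda$ and $P_1,\dots,P_d$, with probability at least $(1-2\delta_1)(1-\delta_2)$,
\[
\R(g_n^\lambda)-\R^*\leqslant V(1)+V(2)+C_d\,\Psi\,[C(W)+\lambda\Psi]\sqrt{\frac{\log(2/\delta_1)}{P}} .
\]
In particular, (\ref{equ:main}) holds with this probability for every $\epsilon>0$ that satisfies (\ref{equ:correct}). When $d=1$, this includes the dimension (\ref{equ:printed}).
\end{theorem}
The proof is in Appendix \ref{app:main}. In the next two results, $q=1$ for the hinge loss $(1-yu)_+$ and $q=\frac32$ for the squared hinge loss $(1-yu)_+^2$.

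\begin{proposition}
\label{prop:rates}
For either loss, let $0<\mu<1$, $\lambda=n^{-\mu/(2\eta+2q)}$ and $P\geqslant n^\mu\log(2/\delta_1)$. With probability at least $(1-2\delta_1)(1-\delta_2)$,
\[
\R(g_n^\lambda)-\R^*=O\Big(\sqrt{\log(2/\delta_2)}\;n^{-\mu\eta/(2\eta+2q)}\Big).
\]
\end{proposition}
These are the rates in Propositions 3 and 4 of LKM. There they are derived from the printed theorem, with $P_j$ of order $n^{\mu/d}$ up to logarithms. For $d\geqslant2$ we neither prove nor refute them at that smaller dimension.

\begin{theorem}[Consistency]
\label{thm:consistency}
For either loss and any $d$, let the $P_j$ be given by (\ref{equ:printed}) with $\epsilon=\epsilon_n$. Suppose that $\lambda_n\to0$ and $n\lambda_n^2\to\infty$ (AS.6), and that $\epsilon_n/\lambda_n^q\to0$ (AS.10). Then
\[
\E_{\bA}[\R(g_n^{\lambda_n})]-\R^*\to0\qquad\text{and}\qquad\E_{\bA}\,\mathcal{E}(e_{n,b})\to0
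\]
in mean over the training set, and hence in probability.
\end{theorem}
Both results are proved in Appendix \ref{app:rates}.

\section{Counterexamples and Optimality}
\label{sec:examples}
This section shows why (\ref{equ:printed}) has to be replaced. None of it is used to prove the results above. Take $r=1$ and $K^{(j)}(\ba,\bb)=e^{-\|\ba-\bb\|^2}$. Fix unit vectors $\bu^{(j)}\in\mathbb{R}^{I_j}$, and let $\X$ be uniform on the two tensors
\[
\X_\pm=\big(\pm\tfrac12\bu^{(1)}\big)\otimes\bu^{(2)}\otimes\cdots\otimes\bu^{(d)} .
\]
They differ only in the first mode, so $P_2,\dots,P_d$ have no effect on the risk. Nothing depends on the $I_j$, which may be taken much larger than the $P_j$. We consider two models.
\begin{enumerate}
\item \textbf{E1 Model}: The label of $\X_\pm$ is $\pm1$, and $L$ is the hinge loss.
\item \textbf{E2 Model}: The label is always $1$, and $L(y,u)=\min\{1,(2-yu)_+\}$.
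\end{enumerate}
Both models satisfy the assumptions of LKM. In particular, the kernel is universal, and AS.8 holds almost surely in E1 and for every projection in E2. On an interval $(0,\lambda_0]$ containing all the values we use, $D(\lambda)$ is exactly proportional to $\lambda$ and $\Psi=1/\lambda$ is admissible. We take this $\Psi$, which is the value LKM use for the hinge loss, and $C(W)=1$.

\begin{proposition}
\label{prop:examples}
Let the constant $C_d$ in $V(3)$ have any positive value.
\begin{enumerate}[label=(\alph*)]
\item In E1, let $d\geqslant2$, $\lambda_n=1/\log n$, $\epsilon_n=\lambda_n^2$ and $\delta_1=\delta_2=e^{-\sqrt n}$, and use the dimensions (\ref{equ:printed}). Then AS.6 and AS.10 hold, but for all large $n$ the probability of (\ref{equ:main}) is less than $(1-2\delta_1)(1-\delta_2)$.
\item In E2, let $d\geqslant1$ and fix $\delta_1=\delta_2=\delta<1/240$. For every sufficiently small $\epsilon$, and $n=\lceil\epsilon^{-3d}\rceil$, there is a $\lambda\in[\frac18,\frac14]$ for which (\ref{equ:main}) can have probability at least $(1-2\delta_1)(1-\delta_2)$ only if
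\[
P_1\geqslant\frac{\epsilon^{-2d}}{2(200\,C_d)^2}\,\log\frac1{240\,\delta}.
\]
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:examples}. Part (a) refutes the printed theorem for the hinge loss and the Gaussian kernel. In part (b), (\ref{equ:printed}) gives only $P_1=O(\epsilon^{-2}\log(1/\epsilon))$, so for $d\geqslant2$ the printed theorem also fails at a fixed confidence level. The limit condition AS.6 does not exclude this example, because any one pair $(n,\lambda)$ belongs to a sequence that satisfies it. Since any mode can play the role of the first, part (b) also shows that (\ref{equ:correct}) has the optimal order in both $\epsilon$ and $\delta_1$.

\section{Conclusion}
\label{sec:concl}
The risk bound for RPSTM follows from a comparison of two training objectives, one chi-square tail and one uniform deviation bound. The cost of the projection is of order $(\min_jP_j)^{-1/2}$ for any number of modes, and this is enough for the consistency of RPSTM and TEC. The order is optimal for the class of losses in AS.1. Our matching example uses a non-convex loss, and we do not determine the best dimension for convex losses alone.

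\appendix
\section{Appendix}
\subsection{Standard facts}
The proof of Theorem \ref{thm:main} uses three textbook facts. For the first see \citet[Chapter 2]{vershynin2018}, and for the other two see \citet[Chapter 26]{shalev2014}.
\begin{enumerate}[label=(F\arabic*)]
\item $\|\cdot\|_\psi$ is a norm, and it is monotone in $|U|$. By Markov's inequality, $|U|\leqslant\|U\|_\psi\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$. By Jensen's inequality, $\E|U|\leqslant\|U\|_\psi$.

\item (McDiarmid.) Suppose a function of $n$ independent variables changes by at most $c/n$ when one variable is changed. Then, with probability at least $1-\delta$, it exceeds its mean by at most $c\sqrt{\log(1/\delta)/(2n)}$.

\item (Symmetrization and contraction.) Let $(x_i,y_i)$ be independent copies of $(x,y)$, and let $\sigma_i$ be independent uniform signs. If the functions in $\mathcal G$ take values in an interval on which every $L(y,\cdot)$ is $C$-Lipschitz, then
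\[
\E\sup_{g\in\mathcal G}\Big[\E L(y,g(x))-\frac1n\sum_{i}L(y_i,g(x_i))\Big]\leqslant\frac{2C}{n}\,\E\sup_{g\in\mathcal G}\sum_i\sigma_ig(x_i).
\]
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:decomp}}
\label{app:decomp}
Each of $f_n^\lambda$, $g_n^\lambda$ and $f^\lambda$ minimizes a regularized risk whose value at $0$ is at most $L_0$. So all three satisfy $\lambda\|\cdot\|_K^2\leqslant L_0$. By AS.3 and the reproducing property, any function in this ball is bounded by $W$. Next,
\[
\R_{T_n^{\bA}}(g_n^\lambda)\leqslant J_{\bA}(g_n^\lambda)\leqslant J(f_n^\lambda)+\Pi\leqslant J(f^\lambda)+\Pi .
\]
Since $g_n^\lambda$ is among the functions in the supremum defining $Z$,
\[
\R(g_n^\lambda)\leqslant Z+\R(f^\lambda)+\R_{T_n^{\bA}}(g_n^\lambda)-\R_{T_n}(f^\lambda)
\leqslant Z+\R(f^\lambda)+\lambda\|f^\lambda\|_K^2+\Pi .
\]
Subtracting $\R^*$ finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop:projection}}
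\label{app:projection}
Fix the training set and put $\Delta_{im}=|K(\A\circ\X_i,\A\circ\X_m)-K(\X_i,\X_m)|$.

\begin{lemma}
\label{lem:entry}
$\|\Delta_{im}\|_\psi\leqslant C_d/\sqrt P$ for all $i,m$.
\end{lemma}

\begin{proof}
Fix a mode $j$ and write $\bA=\bA^{(j)}$. For $\bv\neq0$, the ratio $S_{\bv}=\|\bA\bv\|^2/\|\bv\|^2$ has the law $\chi^2_{P_j}/P_j$. Put $\xi_{\bv}=\min\{1,|S_{\bv}-1|\}$ and $\xi_0=0$. For $|s|\leqslant\frac14$ we have $\E e^{s(\chi_1^2-1)}=e^{-s}(1-2s)^{-1/2}\leqslant e^{2s^2}$. Chernoff's bound with $s=\pm t/4$ gives $\PP(\xi_{\bv}>t)\leqslant2e^{-Pt^2/8}$ for $0<t<1$, and this is trivial for $t\geqslant1$. Hence
\[
\E e^{P\xi_{\bv}^2/24}\leqslant1+\int_1^\infty2u^{-3}\,du=2,\qquad\text{so}\qquad\|\xi_{\bv}\|_\psi\leqslant5/\sqrt P .
\]
For any two factors $\ba,\bb$ of mode $j$,
\begin{equation}
|K^{(j)}(\bA\ba,\bA\bb)-K^{(j)}(\ba,\bb)|\leqslant4\max(M,L_KB_x)\,(\xi_{\ba-\bb}+\xi_{\ba+\bb}).
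\label{equ:onemode}
\end{equation}
If either $\xi$ equals $1$, this holds because the left side is at most $2M$. Otherwise it follows from AS.4, since $\|\ba\pm\bb\|^2\leqslant4B_x$ and $4\langle\ba,\bb\rangle=\|\ba+\bb\|^2-\|\ba-\bb\|^2$.

For numbers in $[-M,M]$, telescoping gives $|\prod_js_j-\prod_jt_j|\leqslant M^{d-1}\sum_j|s_j-t_j|$. By (\ref{equ:kernel}), $\Delta_{im}$ is thus at most $M^{d-1}$ times a sum of $dr^2$ terms of the form (\ref{equ:onemode}). Each term has norm at most $40\max(M,L_KB_x)/\sqrt P$, and the triangle inequality proves the lemma.
\end{proof}

Write $f_n^\lambda=\sum_m\alpha_mK(\X_m,\cdot)$ with $\sum_m|\alpha_m|\leqslant\Psi$, and let $g=\sum_m\alpha_mK(\A\circ\X_m,\cdot)$. Then
\begin{equation}
\|g\|_K^2\leqslant\|f_n^\lambda\|_K^2+\sum_{i,m}|\alpha_i||\alpha_m|\Delta_{im},\qquad
|g(\A\circ\X_i)-f_n^\lambda(\X_i)|\leqslant\sum_m|\alpha_m|\Delta_{im}.
\label{equ:transfer}
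\end{equation}
We claim that
\begin{equation}
\Pi\leqslant\sum_{i,m}\Big(\frac{C(W)}n+\lambda|\alpha_i|\Big)|\alpha_m|\,\Delta_{im}.
\label{equ:weighted}
\end{equation}
If $\lambda\|g\|_K^2\leqslant L_0$, then $g$ and $f_n^\lambda$ are both bounded by $W$, and the claim follows from $J_{\bA}(g_n^\lambda)\leqslant J_{\bA}(g)$, AS.1 and (\ref{equ:transfer}). Otherwise $J_{\bA}(g_n^\lambda)\leqslant L_0<\lambda\|g\|_K^2$, and the first inequality in (\ref{equ:transfer}) suffices because $\lambda\|f_n^\lambda\|_K^2\leqslant J(f_n^\lambda)$.

The weights in (\ref{equ:weighted}) do not depend on the projection, and their sum is at most $\Psi[C(W)+\lambda\Psi]$. The triangle inequality and Lemma \ref{lem:entry} finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
Fix the projection. The term $\R_{T_n}(f^\lambda)-\R(f^\lambda)$ has mean zero. By (F3) and the reproducing property,
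\begin{equation}
\E[Z\mid\A]\leqslant\frac{2C(W)}n\sqrt{\frac{L_0}\lambda}\;\E\Big[\Big\|\sum_i\sigma_iK(\A\circ\X_i,\cdot)\Big\|_K\,\Big|\,\A\Big]\leqslant\frac{2C(W)W}{\sqrt n},
\label{equ:meanZ}
\end{equation}
because the square of the norm has mean at most $nK_{max}^2$. Changing one observation changes $Z$ by at most $(\tilde\zeta_\lambda+\zeta_\lambda)/n$. By (F2), outside an event of probability at most $\delta_2/2$,
\[
Z\leqslant\frac{2C(W)W}{\sqrt n}+(\tilde\zeta_\lambda+\zeta_\lambda)\sqrt{\frac{\log(2/\delta_2)}{2n}}\leqslant V(1).
\]
Now fix the training set instead. By Proposition \ref{prop:projection} and (F1), outside an event of probability at most $\delta_1$,
\[
\Pi\leqslant C_d\,\Psi\,[C(W)+\lambda\Psi]\sqrt{\log(2/\delta_1)/P}.
\]
Under the joint law, both bounds hold with probability at least $1-\delta_1-\delta_2/2$. This number is the average of $1-2\delta_1$ and $1-\delta_2$, which lie in $[0,1]$, so it is at least their product. Proposition \ref{prop:decomp} gives the stated inequality.

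Under (\ref{equ:correct}), the square root is at most $\epsilon^d$. For $d=1$, (\ref{equ:printed}) implies (\ref{equ:correct}) because $3\log(n/\delta_1)\geqslant\log(2/\delta_1)$ when $\delta_1<\frac12$. \qed

\subsection{Rates and consistency}
\label{app:rates}
For the hinge and squared hinge losses, $L_0=1$. Optimality of $f_n^\lambda$ gives $2\lambda f_n^\lambda=-\frac1n\sum_is_iK(\X_i,\cdot)$, where $s_i$ is a subgradient of $L(y_i,\cdot)$ at $f_n^\lambda(\X_i)$. For the hinge loss, $|s_i|\leqslant1$. For the squared hinge loss, $\frac1n\sum_i|s_i|\leqslant2\R_{T_n}(f_n^\lambda)^{1/2}\leqslant2$. So $\Psi=1/\lambda$ is admissible in both cases. The pair $(C(W),\tilde\zeta_\lambda)$ is $(1,1+W)$ for the first loss and $(2(1+W),(1+W)^2)$ for the second, and $\zeta_\lambda\leqslant\tilde\zeta_\lambda$. Thus, for $\lambda\leqslant1$,
\begin{equation}
V(1)=O\Big(\lambda^{1/2-q}\sqrt{\log(2/\delta_2)/n}\Big),\qquad\Psi[C(W)+\lambda\Psi]=O(\lambda^{-q}).
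\label{equ:orders}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:rates}]
Both $n^{-1/2}$ and $\sqrt{\log(2/\delta_1)/P}$ are at most $n^{-\mu/2}=\lambda^{\eta+q}$. By (\ref{equ:orders}) and AS.9, each term in Theorem \ref{thm:main} is $O(\lambda^\eta\sqrt{\log(2/\delta_2)})$.
\end{proof}

\begin{proof}[Proof of (\ref{equ:ensemble})]
Let $h^*$ be the Bayes rule and $p(\X)=\PP(y=1\mid\X)$. Then $\mathcal E(h)=\E[\,|2p(\X)-1|\,\mathbb{I}\{h(\X)\neq h^*(\X)\}]$. Wherever $e_{n,b}$ differs from $h^*$, so does a fraction at least $(1-|\gamma|)/2$ of the votes. Integrate this against $|2p-1|$ and average over the projections.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
The dimensions (\ref{equ:printed}) satisfy $P\geqslant\epsilon_n^{-2}$. Take expectations in Proposition \ref{prop:decomp}, and use (\ref{equ:meanZ}), Proposition \ref{prop:projection}, (F1) and (\ref{equ:orders}). This gives
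\[
\E[\R(g_n^{\lambda_n})-\R^*]=O\Big(\frac1{\lambda_n\sqrt n}+\lambda_n^\eta+\frac{\epsilon_n}{\lambda_n^q}\Big)\to0 .
\]
The excess risk is nonnegative, so the first claim follows. For any $g$, $\mathcal E(\operatorname{Sign}g)$ is at most $\R(g)-\R^*$ for the hinge loss and at most $(\R(g)-\R^*)^{1/2}$ for the squared hinge loss \citep[Theorem 1]{bartlett2006}. Jensen's inequality and (\ref{equ:ensemble}) give the second claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:examples}}
\label{app:examples}
In both models $L_0=K_{max}=L_K=B_x=1$ and $\R^*=0$. The kernel is the Gaussian kernel of the concatenated factors, so it is universal. Put $S=\|\bA^{(1)}\bu^{(1)}\|^2$, which has the law $\chi^2_{P_1}/P_1$. The projected Bayes risk is $0$ whenever $S>0$ in E1, and always in E2.

The kernel matrix of $\X_+,\X_-$ has diagonal entries $1$ and off-diagonal entries $e^{-s}$, where $s=1$ before projection and $s=S$ after it. Its eigenvalues are $1\pm e^{-s}$. The two values $f_\pm$ of a function $f$ in the corresponding RKHS therefore satisfy
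\begin{equation}
(f_+-f_-)^2\leqslant2(1-e^{-s})\|f\|_K^2,\qquad f_+^2+f_-^2\leqslant(1+e^{-s})\|f\|_K^2 .
\label{equ:twopoint}
\end{equation}
Write $K_\pm=K(\X_\pm,\cdot)$ and $f_n^\lambda=\alpha_+K_++\alpha_-K_-$. Then
\[
1/\lambda\geqslant\|f_n^\lambda\|_K^2\geqslant(1-e^{-1})(\alpha_+^2+\alpha_-^2)\geqslant\tfrac14(|\alpha_+|+|\alpha_-|)^2,
\]
so $\Psi=1/\lambda$ is admissible for $\lambda\leqslant\frac14$. When $\delta_1=\delta_2=\delta$, the failure probability allowed for (\ref{equ:main}) is at most $3\delta$.

\paragraph{Part (a).}
Let $\lambda\leqslant\frac19$ and $\theta=2\lambda/(1-e^{-1})\leqslant\frac12$. With $v=\|f\|_K\sqrt{(1-e^{-1})/2}$, the bound $\R(f)\geqslant1-\frac12(f_+-f_-)$ and (\ref{equ:twopoint}) give
\[
\R(f)+\lambda\|f\|_K^2\geqslant\max(1-v,0)+\theta v^2\geqslant\theta .
\]
Equality holds at $f=(K_+-K_-)/(1-e^{-1})$, so $D(\lambda)=\theta$.

After projection, the same bound and $\|g_n^\lambda\|_K^2\leqslant1/\lambda$ give $\R(g_n^\lambda)\geqslant1-\sqrt{S/(2\lambda)}$. The variable $S$ is an average of $P_1$ independent squared standard normals. Each of them is at most $\lambda/2$ with probability at least $\sqrt\lambda/3\geqslant\lambda$. Therefore
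\[
\PP\big(\R(g_n^\lambda)\geqslant\tfrac12\big)\geqslant\PP(S\leqslant\lambda/2)\geqslant\lambda^{P_1}.
\]
For the stated parameters, $V(1)=O(n^{-1/4}\sqrt{\log n})$, $V(2)=O(\lambda_n)$ and $V(3)=2C_d\lambda_n^{2d-1}$ all tend to zero. For $d\geqslant2$, (\ref{equ:printed}) gives $P_1=O(n^{1/4}\log^4n)$. So for large $n$, (\ref{equ:main}) fails with probability at least $\lambda_n^{P_1}=e^{-o(\sqrt n)}$, which exceeds $3e^{-\sqrt n}$.

\paragraph{Part (b).}
The loss satisfies $L(1,u)\geqslant1-u^2/4$ for every $u$. Suppose $\theta=8\lambda/(1+e^{-1})\leqslant1$. With $v=(1+e^{-1})\|f\|_K^2/8$, (\ref{equ:twopoint}) gives
\[
\R(f)+\lambda\|f\|_K^2\geqslant\max(1-v,0)+\theta v\geqslant\theta .
\]
Equality holds at $f=2(K_++K_-)/(1+e^{-1})$, so $D(\lambda)=\theta$. For $t\in(0,1]$, choose $\lambda=(1+e^{-1-t})/8$. Then
\[
\R(0)-D(\lambda)=\frac{1-e^{-t}}{e+1}\geqslant\frac t8 .
\]

We show that a small distortion makes the RPSTM equal to $0$. Let $\nu$ be the absolute difference between the sample frequencies of $\X_+$ and $\X_-$. By (\ref{equ:twopoint}),
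\[
J_{\bA}(g)\geqslant1+\tfrac18\big[1+e^{-1-t}-(1+\nu)(1+e^{-S})\big]\|g\|_K^2 .
\]
If $S\geqslant1+2t$ and $\nu\leqslant t/30$, the bracket is at least $e^{-1-t}(1-e^{-t})-2\nu\geqslant t/(2e^2)-t/15>0$. Since $J_{\bA}(0)=1$, this forces $g_n^\lambda=0$. As $\E\nu^2=1/n$, Chebyshev's inequality gives $\PP(\nu\leqslant t/30)\geqslant\frac12$ when $nt^2\geqslant1800$. For such $n$, independence yields
\begin{equation}
\PP\big(\R(g_n^\lambda)\geqslant D(\lambda)+t/8\big)\geqslant\tfrac12\,\PP(S\geqslant1+2t).
\label{equ:lower}
\end{equation}

Let $\rho$ be the density of $S$ and put $a=P_1/2$. Stirling's bound $\Gamma(a)\leqslant\sqrt{2\pi/a}\,a^ae^{-a+1/(12a)}$ gives $\rho(1)=a^ae^{-a}/\Gamma(a)\geqslant\sqrt{P_1}/5$. Hence, for $w\geqslant0$,
\[
\rho(1+w)=\frac{\rho(1)}{1+w}\,e^{a[\log(1+w)-w]}\geqslant\frac{\sqrt{P_1}}{5(1+w)}\,e^{-P_1w^2/4}.
\]
On $2t\leqslant w\leqslant2t+P_1^{-1/2}$ we have $1+w\leqslant4$ and $P_1w^2/4\leqslant2P_1t^2+\frac12$. Integrating over this interval gives $\PP(S\geqslant1+2t)\geqslant\frac1{40}e^{-2P_1t^2}$.

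Now take $t=200\,C_d\epsilon^d$ and $n=\lceil\epsilon^{-3d}\rceil$. Since $\lambda\in[\frac18,\frac14]$, we have $V(3)\leqslant16\,C_d\epsilon^d$ and $V(1)=O(n^{-1/2})=o(\epsilon^d)$. So for small $\epsilon$ we have $t\leqslant1$, $nt^2\geqslant1800$ and $V(1)+V(3)<t/8$. By (\ref{equ:lower}), inequality (\ref{equ:main}) fails with probability at least $\frac1{80}e^{-2P_1t^2}$. Requiring this to be at most $3\delta$ gives the stated bound on $P_1$. \qed

\paragraph{Unnormalized matrices.}
If the entries have variance $1$, then (\ref{equ:lower}) holds with $S\sim\chi^2_{P_1}$. Its right side is at least $\frac12\PP(\chi_1^2\geqslant3)>0.04>3\delta$. With the parameters of part (b), (\ref{equ:main}) then fails too often for every $d$ and every choice of the $P_j$, as claimed in Remark \ref{rem:conventions}.

\end{document}
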